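# Optimal Resampling of Kernel Means from Random Candidate Sets

Claude

*Autonomous unpublished manuscript*

**Keywords:** kernel mean embeddings, resampling, Kernel Herding, random convex hulls, filtering

## Abstract

We study the resampling step of the Kernel Monte Carlo Filter, which represents an estimated kernel mean by $\ell$ equally weighted points chosen from $N$ random candidates. Kanagawa, Nishiyama, Gretton and Fukumizu bounded the cost of the restriction to candidates by the Monte Carlo rate $N^{-1/2}$. We determine its optimal order. If the density ratio of the target to the candidates is at most $L$, the mean squared cost is at most an absolute constant times
$$t^{-2}\Big(1+\sum_j\min\{1,t\lambda_j\}\Big),\qquad t=N/L,$$
where the $\lambda_j$ are the eigenvalues of the kernel under the target. This is $o(1/N)$ for every bounded kernel, and we prove a matching lower bound for every eigenvalue sequence. In dimension $d$ the error is $O(\sqrt d/N)$, improving a recent $O(d/N)$ bound. The result applies to the original Kernel Herding resampler. Replacing herding by a rounding procedure makes the dependence on $\ell$ optimal as well. For the Gaussian kernel on a bounded domain, the whole resampling step then adds an error $O(1/\min\{N,\ell\})$, with no logarithmic factor.

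## 1 Introduction

Sequential inference often represents a distribution by a weighted sample. When the weights are uneven, propagating the sample through a random transition produces a large variance. *Resampling* counters this by replacing the weighted sample with an equally weighted one.

The Kernel Monte Carlo Filter of Kanagawa, Nishiyama, Gretton and Fukumizu (2016), cited below as KNGF, resamples in a reproducing kernel Hilbert space (RKHS). Its input is an estimate $\hat m_P$ of the kernel mean $m_P$ of a posterior $P$, possibly with negative weights. Kernel Herding selects $\ell$ points from candidates $Z_1,\dots,Z_N$, and their empirical kernel mean $\check m_P$ replaces $\hat m_P$. Suppose the candidates are i.i.d. from $Q$ and $dP/dQ$ is bounded. Theorem 2 of KNGF states that
$$\|\check m_P-m_P\|^2=\big(\|\hat m_P-m_P\|+O_p(N^{-1/2})\big)^2+O(\ln\ell/\ell).\tag{1}$$

The term $N^{-1/2}$ bounds the distance $D_N$ from $m_P$ to the convex hull of the candidates' feature vectors. No resampler that uses these candidates can have error below $D_N$. KNGF bound $D_N$ by exhibiting one point of the hull, the importance sampling estimator. We show that the nearest point is much closer.

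Our results are as follows.

- We bound $D_N$ by the Kolmogorov widths of the candidate set (Section 5.1). This is the main result. It gives $D_N=o_p(N^{-1/2})$ for every bounded kernel, even when $dP/dQ$ is only square integrable.
- We improve (1) (Section 5.2). For unchanged Kernel Herding, the error in norm is at most $\|\hat m_P-m_P\|+D_N+\ell^{-1/2}$. A rounding procedure also improves the last term.
- We prove lower bounds that match in $N$, $\ell$, the density ratio and the spectrum (Section 5.3).
- We carry the improvement to the prediction step, and replace the hypothesis of Theorem 1 of KNGF by a weaker one that is also necessary (Section 5.4).

Section 2 discusses earlier work, Section 3 collects background, and Section 4 describes the setting and the algorithm. Section 6 works out examples. Proofs are in the appendices.

## 2 Related work

Kernel Herding is due to Chen et al. (2010), and Bach et al. (2012) identified it as a Frank–Wolfe method. Teymur et al. (2021) and Pronzato (2023) analyze greedy selection from finite candidate sets, with guarantees at the Monte Carlo scale.

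The closest work is Hayakawa (2026). He shows that the convex hull of $N$ i.i.d. bounded vectors in dimension $d$ comes within $O(d/N)$ of their mean with high probability, and transfers this to kernel quadrature with positive weights. In the Hilbert norm we obtain $\sqrt d/N$, which is optimal, together with its optimal counterpart in infinite dimensions.

Earlier, Liu and Lee (2017) obtained faster than Monte Carlo rates for nonnegative weights under conditions on the eigenfunctions. For *unrestricted real* weights on i.i.d. points from $P$, Chatalic et al. (2022) proved a bound that agrees with our spectral bound up to logarithms. We reach that rate without logarithms and with nonnegative, even equal, weights.

**Related settings.** Some methods choose the sampling distribution (Bach, 2017). Others compress a much larger sample (Hayakawa et al., 2022; Dwivedi and Mackey, 2024; Li et al., 2024). We measure the error against the total number of candidates, whose law is prescribed.

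**Techniques.** Leave-one-out arguments for convex programs are classical (Vapnik and Chapelle, 2000; Gärtner and Welzl, 2001). Counting support points does not suffice here, because every candidate may be one. Our new step is to show that the leave-one-out solutions satisfy a triangular dominance condition. We exploit it with the determinant potential from linear bandits (Dani et al., 2008; Russo and Van Roy, 2013), and compare determinants with widths in the spirit of DeVore et al. (2013).

The rounding procedure adapts known ideas: iterated rounding (Beck and Fiala, 1981), the cube method (Deville and Tillé, 2004), and movement along small singular directions (Larsen, 2019). Harshaw et al. (2024) give related spectral bounds for the Gram–Schmidt walk.

## 3 Kernel means and widths

### 3.1 Kernel means

Let $k$ be a measurable positive definite kernel on $\mathcal X$, scaled so that $k(x,x)\le1$, with separable RKHS $\mathcal H$. Write
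$$\phi(x)=k(\cdot,x),\qquad \psi(x)=(\phi(x),1)\in\mathcal H\oplus\mathbb R,\qquad m_P=\int\phi\,dP.$$
Let $\lambda_1(P)\ge\lambda_2(P)\ge\cdots$ be the eigenvalues of $\int\phi\otimes\phi\,dP$. Their sum is at most $1$. For $t>0$ define
$$\Psi_P(t)=\frac1{t^2}\Big(1+\sum_{j\ge1}\min\{1,t\lambda_j(P)\}\Big).$$
By dominated convergence, $\Psi_P(t)=o(1/t)$. Throughout, $C$ denotes an absolute constant that may change from line to line.

The projection $\Pi$ onto a closed convex set $\mathcal M\subset\mathcal H$ satisfies
$$\langle f-\Pi f,\;y-\Pi f\rangle\le0\qquad(y\in\mathcal M).\tag{2}$$
Consequently $\Pi$ is nonexpansive, and $\|y-\Pi f\|^2\le\|y-f\|^2-\|\Pi f-f\|^2$ for $y\in\mathcal M$.

### 3.2 Kernel Herding on a finite set

The resampler of KNGF (their Algorithm 4) selects
$$\bar X_p\in\operatorname*{arg\,max}_{x\in\{Z_1,\dots,Z_N\}}\Big\{\hat m_P(x)-\frac1p\sum_{j<p}k(x,\bar X_j)\Big\},\qquad p=1,\dots,\ell.\tag{3}$$

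### 3.3 Kolmogorov widths

For a bounded subset $A$ of a Hilbert space, let
$$\omega_j(A)=\inf_{\dim V\le j}\ \sup_{x\in A}\operatorname{dist}(x,V),\qquad W(A)=\sum_{j\ge0}\omega_j(A)^2,$$
where $V$ ranges over linear subspaces. Both quantities increase with $A$, and $\omega_j(A)=0$ for $j\ge|A|$. We also use a quantity that depends only on the kernel:
$$\Omega(n)=\frac1{n^2}\sum_{j=0}^{n-1}\omega_j(\psi(\mathcal X))^2.$$

**Lemma 1.** *For any vectors $x_1,\dots,x_n$ and any subspace $V$ of dimension $d$,*
$$W(\{x_1,\dots,x_n\})\le d\max_i\|x_i\|^2+\sum_i\operatorname{dist}(x_i,V)^2.$$

*Proof.* The first $d$ widths are at most $\max_i\|x_i\|$. Adding to $V$ the $j$ vectors farthest from it shows that $\omega_{d+j}$ is at most the $(j+1)$-th largest distance. ∎

## 4 Resampling by projection and rounding

### 4.1 Notation and problem setup

Unless stated otherwise, $Z_1,\dots,Z_N$ are i.i.d. from $Q$, and $r=dP/dQ$ exists and satisfies $\int r^2dQ<\infty$. The resampler knows neither $r$ nor the spectrum. It receives an element $\hat m_P\in\mathcal H$, which may depend arbitrarily on the candidates. We write $\epsilon=\|\hat m_P-m_P\|$.

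The output is $\check m_P=\ell^{-1}\sum_{p\le\ell}\phi(\bar X_p)$, where the $\bar X_p$ are candidates and repetitions are allowed. Define
$$\mathcal M_N=\operatorname{conv}\{\phi(Z_1),\dots,\phi(Z_N)\},\qquad D_N=\operatorname{dist}(m_P,\mathcal M_N).$$
Let $D_{N,\ell}\ge D_N$ be the smallest value of $\|\check m_P-m_P\|$ over all possible outputs.

### 4.2 Algorithm

**Algorithm 1.** Let $n=\min\{N,\ell\}$ and $G=(k(Z_i,Z_j))_{i,j\le n}$.

1. **Projection.** Find a probability vector $a\in\mathbb R^n$ minimizing $\|\sum_ia_i\phi(Z_i)-\hat m_P\|$. Set $z_i=\ell a_i-\lfloor\ell a_i\rfloor$.
2. **Rounding.** While $I=\{i:0<z_i<1\}$ is nonempty:
   - Among unit vectors $b$ supported on $I$ with $\sum_ib_i=0$, choose one minimizing $b^\top Gb$.
   - Let $\tau_+,\tau_->0$ be maximal such that $z+\tau_+b$ and $z-\tau_-b$ lie in $[0,1]^n$.
   - Move $z$ to the first point with probability $\tau_-/(\tau_++\tau_-)$, and otherwise to the second.
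3. **Output.** Return $\lfloor\ell a_i\rfloor+z_i$ copies of each $Z_i$.

The sum $\sum_iz_i$ is a fixed integer. Hence $I$ is never a singleton, and exactly $\ell$ points are returned. Each move removes an index from $I$, so the algorithm needs one convex quadratic program and at most $n$ eigenvector computations. It has no tuning parameter.

## 5 Theoretical analysis

### 5.1 Error bound for the candidate set

Define
$$\mathcal W_N=\mathbf E\,W\big(\{r(Z_i)\psi(Z_i):i\le N\}\big).$$
This sequence is nondecreasing and satisfies $1\le\mathcal W_N\le2N\int r^2dQ$. The following theorem and its corollary are proved in Appendix A.

**Theorem 1.** *For all integers $N,u\ge1$,*
$$\mathbf E D_N^2\le\frac{C\,\mathcal W_N}{N^2},\qquad \Pr\Big(D_N>\frac{Cu\sqrt{\mathcal W_N}}{N}\Big)\le e^{-u}.$$

The crude estimate $\mathcal W_N=O(N)$ recovers the term $N^{-1/2}$ in (1). For a fixed kernel and fixed distributions, that estimate is never tight.

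**Corollary 1.**

*(a) $\mathbf ED_N^2=o(1/N)$.*

*(b) If $r\le L$, then $\mathbf ED_N^2\le C\,\Psi_P(N/L)$.*

*(c) If $r\le L$, then $\mathbf ED_N^2\le CL^2\,\Omega(N)$.*

No condition is placed on the eigenfunctions, and $r$ need not be smooth or bounded below. The constant $C$ from our proof is large. When $P=Q$ and $\dim\mathcal H=d$, a shorter argument at the end of Appendix A gives the explicit bound
$$\mathbf ED_N^2\le 8(d+1)/N^2.\tag{4}$$

### 5.2 Convergence rates for resampling

The results of this subsection are proved in Appendix B.

**Theorem 2.**

*(a) For every candidate set, Kernel Herding (3) satisfies*
$$\|\check m_P-m_P\|\le\epsilon+D_N+\ell^{-1/2}.$$

*(b) Let $n=\min\{N,\ell\}$. Algorithm 1 satisfies $\|\check m_P-m_P\|\le\epsilon+R$, where $\mathbf ER^2=o(1/n)$ uniformly over the input $\hat m_P$. If $r\le L$, then*
$$\mathbf ER^2\le CL^2\min\{\Psi_Q(n),\Omega(n)\}.$$

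The filter of KNGF uses $N=\ell$. With that choice, Algorithm 1 adds an error of smaller order than $N^{-1/2}$ for every bounded kernel.

**Dependent candidates.** Training states are often taken from a trajectory. The next result allows this, and gives the joint dependence on $N$, $\ell$ and $L$. Its hypothesis includes the i.i.d. case with $r\le L$.

**Corollary 2.** *Suppose that, for each $i$, the conditional law of $Z_i$ given $Z_1,\dots,Z_{i-1}$ dominates the measure $P/L$. If $t=\min\{N/L,\ell\}\ge1$, then*
$$\mathbf ED_{N,\ell}^2\le C\,\Psi_P(t).$$
*The output nearest to $\hat m_P$ has error at most $2\epsilon+D_{N,\ell}$.*

### 5.3 Lower bounds

The next theorem applies to every resampler, even one that knows $m_P$ exactly. It is proved in Appendix C.

**Theorem 3.**

*(a) Let $\lambda_1\ge\lambda_2\ge\dots\ge0$ have sum at most $1$. Let $N\ge L\ge1$, $\ell\ge1$ and $t=\min\{N/L,\ell\}$. There are a kernel with $k(x,x)\le1$ and distributions $P,Q$, with $r\le L$ and $\lambda_j(P)\le\lambda_j$ for all $j$, such that*
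$$\mathbf ED_{N,\ell}^2\ge\frac1{80\,t^2}\sum_j\min\{1,t\lambda_j\}.$$
*If $t=N/L$, the same bound holds for $\mathbf ED_N^2$.*

*(b) For every kernel and every $1\le j\le N$, there are $P,Q$ with $r\le2$ such that*
$$\mathbf ED_N^2\ge\frac{j\,\omega_j(\psi(\mathcal X))^2}{128\,N^2}.$$

Once $t\lambda_1\ge1$, part (a) matches Corollaries 1(b) and 2 up to absolute constants. Taking $L=1$, so that $P=Q$, shows that the spectral rate of Algorithm 1 is optimal for fixed $L$. Part (b) shows that, for each individual nonconstant kernel and fixed $L\ge2$, Corollary 1(c) is within a factor $O(\log N)$ of the worst case.

The term $\epsilon$ cannot be dropped either, since $\hat m_P$ may be the midpoint of two admissible kernel means at distance $2\epsilon$.

### 5.4 Sampling after resampling

Let $M$ be a Markov transition. Write $Mf(x)=\int f(x')M(x,dx')$, and let $PM$ be the predicted law. Put
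$$V(x)=\int\|\phi(x')-m_{M(x,\cdot)}\|^2M(x,dx'),\qquad \theta(x,y)=\langle m_{M(x,\cdot)},m_{M(y,\cdot)}\rangle.$$
Theorem 1 of KNGF proves inequality (5) below when $\theta\in\mathcal H\otimes\mathcal H$. An elementary duality argument, given in Appendix D, identifies the exact condition.

**Proposition 1.** *Let $K<\infty$, and let $X_i'\sim M(X_i,\cdot)$ be drawn independently. The inequality*
$$\mathbf E\Big\|\sum_iw_i\phi(X_i')-m_{PM}\Big\|^2\le\sum_iw_i^2V(X_i)+K^2\Big\|\sum_iw_i\phi(X_i)-m_P\Big\|^2\tag{5}$$
*holds for all $P$ and all finite samples $(w_i,X_i)$ with real weights if and only if $M$ maps $\mathcal H$ into itself with norm at most $K$. If $\theta\in\mathcal H\otimes\mathcal H$, this holds with $K^2=\|\theta\|_{\mathcal H\otimes\mathcal H}$.*

The condition is strictly weaker than that of KNGF. For a random walk on $\mathbb R^d$ and the Gaussian kernel, $M$ is an average of translations, so $K=1$ works. But $\theta(x,x)$ is a positive constant, whereas functions in $\mathcal H\otimes\mathcal H$ vanish at infinity.

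Now propagate each output point of Algorithm 1 independently $c$ times, and call the resulting empirical mean $\check m_{PM}$. If $r\le L$ and $M$ has norm at most $K$, then Theorem 2(b) and (5) give
$$\mathbf E\|\check m_{PM}-m_{PM}\|^2\le\frac{\sup_xV(x)}{c\ell}+2K^2\,\mathbf E\epsilon^2+CK^2L^2\min\{\Psi_Q(n),\Omega(n)\}.$$
Apart from the input error, the only term of Monte Carlo order comes from the noise of the transition. It vanishes for deterministic dynamics.

## 6 Examples

Fix $L$. The table lists the resulting bounds on $(\mathbf ED_n^2)^{1/2}$ and on $(\mathbf ER^2)^{1/2}$. In every row, the corresponding terms of (1) are $n^{-1/2}$ and $(\ln n/n)^{1/2}$.

| Setting | Rate |
|---|---|
| Any bounded kernel | $o(n^{-1/2})$ |
| $\dim\mathcal H=d$ | $\sqrt d/n$ |
| $\lambda_j(Q)=O(j^{-\alpha})$, $\alpha>1$ | $n^{-1+1/(2\alpha)}$ |
| $\mathcal H=H^s([0,1]^d)$, $d/2<s<d$, any $Q$ | $n^{-s/d}$ |
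| $\mathcal H=H^d([0,1]^d)$, any $Q$ | $\sqrt{\log n}/n$ |
| $\mathcal H=H^s([0,1]^d)$ with $s>d$, or Gaussian kernel on $[0,1]^d$, any $Q$ | $1/n$ |

**Upper bounds.** The first three rows follow from the definition of $\Psi_Q$. For the others we use the sampling inequality of Arcangéli et al. (2007): if $s>d/2$ and $f\in H^s([0,1]^d)$ vanishes on a regular grid of sufficiently small mesh $h$, then $\|f\|_\infty\le C_{s,d}h^{s-d/2}\|f\|_{H^s}$.

The distance from $\phi(x)$ to the span of the grid's feature vectors is the supremum of $f(x)$ over such $f$ in the unit ball of $\mathcal H$. Hence $\omega_j(\psi(\mathcal X))=O(j^{1/2-s/d})$, which gives the stated bounds through $\Omega(n)$. The Gaussian RKHS on the cube embeds continuously in every $H^s$.

**Sharpness.** The second and third rows are sharp by Theorem 3(a), the second for $n\ge d$. The rate $n^{-s/d}$ is sharp because every $n$-point rule for the uniform law has at least that order of error on $H^s$ (Novak, 1988). The rate $1/n$ is sharp for every nonconstant kernel: let $P=Q$ have two atoms with distinct features, one of mass $1/(2n)$. For $s=d$ we do not know in general whether the logarithm is needed.

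**Number of candidates.** Suppose $\epsilon=O_p(n_0^{-b})$ for a training size $n_0$. To retain this rate, KNGF take $N=\ell=\lceil n_0^{2b}\rceil$. In the last row of the table, $N=\lceil n_0^b\rceil$ candidates suffice for their own algorithm. With Algorithm 1, $\ell=\lceil n_0^b\rceil$ suffices too.

## 7 Conclusions and future work

We determined the optimal error of resampling a kernel mean from random candidates, as a function of the spectrum, the density ratio and the two sample sizes. For every fixed bounded kernel and pair of distributions in our setting, it is of smaller order than the Monte Carlo rate.

For Kernel Herding itself, we obtained the optimal dependence on $N$ but only $\ell^{-1/2}$ in $\ell$. The exact joint dependence on $N$, $\ell$ and $L$ in Corollary 2 uses the best output, which we do not know how to compute efficiently. It would also be useful to reduce the constant in Theorem 1, and to treat Markov chain candidates without a minorization condition.

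## Appendix A. Proof of Theorem 1

We first prove two deterministic lemmas.

**Lemma A1.** *Let $x_1,\dots,x_n,u_1,\dots,u_n$ be vectors in a Hilbert space such that*
$$\sum_{j<i}|\langle u_i,x_j\rangle|\le\langle u_i,x_i\rangle\qquad(i=1,\dots,n).\tag{A1}$$
*Then*
$$\Big(\sum_i\langle u_i,x_i\rangle\Big)^2\le C\,W(\{x_1,\dots,x_n\})\sum_i\|u_i\|^2.$$

*Proof.* We work in the finite-dimensional span of these vectors, and write $\omega_j$ for the widths of $\{x_i\}$. Discard the indices with $\langle u_i,x_i\rangle=0$, and put $\delta_i=\langle u_i,x_i\rangle/\|u_i\|$. By Cauchy–Schwarz, it suffices to prove $\sum_i\delta_i^2\le C\sum_j\omega_j^2$. For this we may assume $\|u_i\|=1$.

Fix $p$. Let $I$ index the $p$ largest of the $\delta_i$, and let $\delta=\delta_{(p)}$ be the smallest of these. For $i\in I$ set
$$A_i=\delta^2\,\mathrm{Id}+\sum_{j\in I,\ j<i}x_j\otimes x_j.$$
By (A1), $\langle u_i,A_iu_i\rangle\le\delta^2+\delta_i^2\le2\delta_i^2$. Since $\delta_i^2\le\langle u_i,A_iu_i\rangle\langle x_i,A_i^{-1}x_i\rangle$, we get $\langle x_i,A_i^{-1}x_i\rangle\ge1/2$.

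Let $\mu_1\ge\dots\ge\mu_p\ge0$ be the eigenvalues of the Gram matrix of $(x_i)_{i\in I}$. Repeated use of $\det(A+x\otimes x)=(1+\langle x,A^{-1}x\rangle)\det A$ gives
$$\prod_{l=1}^p(1+\mu_l/\delta^2)\ge(3/2)^p.$$
Because $\log(1+y)\le2\log(1+\sqrt y)\le2y^{1/4}$, it follows that
$$p\log(3/2)\le2\delta^{-1/2}\sum_l\mu_l^{1/4}.\tag{A2}$$

We next compare the eigenvalues with the widths. For each $j$,
$$\sum_{l>j}\mu_l=\min_{\dim V\le j}\sum_{i\in I}\operatorname{dist}(x_i,V)^2\le p\,\omega_j^2.$$
Hölder's inequality and the identity $l^2=\sum_{j=0}^{l-1}(2j+1)$ then give
$$\Big(\sum_l\mu_l^{1/4}\Big)^4\le\Big(\sum_{l\le p}l^{-2/3}\Big)^3\sum_ll^2\mu_l\le27p^2\sum_{j<p}(2j+1)\omega_j^2.$$
Combining this with (A2),
$$\delta_{(p)}^2\le\frac C{p^2}\sum_{j<p}(2j+1)\omega_j^2.$$
Sum over $p$ and use $\sum_{p>j}p^{-2}\le2/(2j+1)$. ∎

For the second lemma, fix $n\ge2$ and points $Z_1,\dots,Z_n$. Let $v$ be the projection of $m_P$ onto $\mathcal M_n$. Let $v_i$ be its projection onto the hull formed without the $i$-th point. Define
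$$\Delta_i=\|m_P-v_i\|^2-\|m_P-v\|^2\ge0,\qquad g_i(x)=\langle m_P-v_i,\ \phi(x)-v_i\rangle.$$

**Lemma A2.** *For any $r_1,\dots,r_n\ge0$, with $x_i=r_i\psi(Z_i)$,*
$$\sum_ir_i\,g_i(Z_i)\le\Big(C\,W(\{x_1,\dots,x_n\})\sum_i\Delta_i\Big)^{1/2}.$$

*Proof.* Write $v=\sum_{j\in S}a_j\phi(Z_j)$ with $a_j>0$ and $\sum_{j\in S}a_j=1$. Let $g(x)=\langle m_P-v,\phi(x)-v\rangle$. By (2), $g(Z_j)\le0$ for all $j$. Also $\sum_{j\in S}a_jg(Z_j)=0$, so $g(Z_j)=0$ for $j\in S$.

If $i\notin S$, then $v_i=v$ and $g_i(Z_i)\le0$. It therefore suffices to bound the sum over
$$I=\{i:r_ig_i(Z_i)>0\}\subset S.$$

*Representation by short vectors.* Expanding the inner products gives
$$g_i(x)-g(x)=\Delta_i+\langle v-v_i,\phi(x)-m_P\rangle=\langle u_i,\psi(x)\rangle,$$
where $u_i=\big(v-v_i,\ \Delta_i-\langle v-v_i,m_P\rangle\big)$. Since $v_i\in\mathcal M_n$, (2) gives $\|v-v_i\|^2\le\Delta_i$. Moreover $\Delta_i\le4$, so $\Delta_i\le2\sqrt{\Delta_i}$. Using $\|m_P\|\le1$ and $g(Z_j)=0$ on $S$, we obtain
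$$\|u_i\|^2\le10\Delta_i,\qquad \langle u_i,x_j\rangle=r_jg_i(Z_j)\quad(j\in S).\tag{A3}$$

*Triangular dominance.* Let $i\in I$. By (2) for the smaller hull, $g_i(Z_j)\le0$ for $j\ne i$. On the other hand,
$$\sum_{j\in S}a_jg_i(Z_j)=\|m_P-v_i\|^2-\langle m_P-v_i,m_P-v\rangle\ge0,$$
because $\|m_P-v\|\le\|m_P-v_i\|$. Hence
$$\sum_{j\in S\setminus\{i\}}a_j|g_i(Z_j)|\le a_ig_i(Z_i).$$
Order $I$ so that $r_j/a_j$ is nondecreasing, and write $j\prec i$ when $j\in I$ precedes $i$. Then
$$\sum_{j\prec i}r_j|g_i(Z_j)|\le\frac{r_i}{a_i}\sum_{j\prec i}a_j|g_i(Z_j)|\le r_ig_i(Z_i).$$
By (A3), this is condition (A1) for $(x_i,u_i)_{i\in I}$. Lemma A1 and the bound on $\|u_i\|$ finish the proof. ∎

**Proof of Theorem 1.** Let $e_n=\mathbf ED_n^2$ and $2\le n\le N$. Apply Lemma A2 to $Z_1,\dots,Z_n$ with $r_i=r(Z_i)$. The function $g_i$ is independent of $Z_i$, and $\int g_i\,dP=\|m_P-v_i\|^2$. Therefore
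$$\mathbf E[r(Z_i)g_i(Z_i)]=e_{n-1},\qquad \mathbf E\Delta_i=e_{n-1}-e_n.$$
Take expectations in Lemma A2, and use Cauchy–Schwarz and $\mathcal W_n\le\mathcal W_N$. This gives
$$n\,e_{n-1}^2\le C\,\mathcal W_N\,(e_{n-1}-e_n).\tag{A4}$$
We may assume $e_N>0$. Since $e_n$ is nonincreasing,
$$\frac1{e_n}-\frac1{e_{n-1}}\ge\frac{e_{n-1}-e_n}{e_{n-1}^2}\ge\frac n{C\,\mathcal W_N}.$$
For $N\ge2$ we have $\sum_{n=2}^Nn\ge N^2/2$, so $e_N\le2C\mathcal W_N/N^2$. For $N=1$, use $e_1\le4\le4\mathcal W_1$.

For the tail bound with $u\le N$, form $u$ disjoint blocks of $\lfloor N/u\rfloor\ge N/(2u)$ candidates. By the first part and Markov's inequality, the distance from $m_P$ to the hull of a given block exceeds $Cu\sqrt{\mathcal W_N}/N$ with probability at most $1/e$. The blocks are independent, and $D_N$ is at most each of these distances. For $u>N$, the claim follows from $D_N\le2$. ∎

**Proof of Corollary 1.** Put $x_i=r(Z_i)\psi(Z_i)$.

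(a) Since $\mathbf E\|x_1\|^2<\infty$, we have $\mathbf E\max_{i\le N}\|x_i\|^2=o(N)$. Lemma 1 then gives $\limsup_N\mathcal W_N/N\le\mathbf E\operatorname{dist}(x_1,V)^2$ for every finite-dimensional $V$. By separability, the right side can be made arbitrarily small.

(b) Let $d$ be the number of eigenvalues with $\lambda_j(P)\ge L/N$. Let $V$ be spanned by their eigenvectors and by $(0,1)$. Since $\|x_i\|^2\le2L^2$ and $r^2dQ\le L\,dP$, Lemma 1 gives
$$\mathcal W_N\le2(d+1)L^2+NL\sum_{j>d}\lambda_j(P)\le2N^2\Psi_P(N/L).$$

(c) We have $\omega_j(\{x_i\})\le L\,\omega_j(\psi(\mathcal X))$, and the left side vanishes for $j\ge N$. ∎

**Proof of (4).** Here $r=1$, and by Carathéodory's theorem we may take $|S|\le d+1$ in the proof of Lemma A2. Suppose $\gamma=g_i(Z_i)>0$. Following Gilbert (1966), move from $v_i$ toward $\phi(Z_i)$ by the fraction $\gamma/4\le1$. This lowers the squared distance to $m_P$ by at least $\gamma^2/4$, so $\gamma\le2\sqrt{\Delta_i}$. Thus $\sum_ig_i(Z_i)\le(4(d+1)\sum_i\Delta_i)^{1/2}$. Hence (A4) holds with $4(d+1)$ in place of $C\mathcal W_N$, and the same summation gives (4). ∎

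## Appendix B. Proof of Theorem 2

If $\Pi$ projects onto $\mathcal M_n$, nonexpansiveness gives
$$\|\Pi\hat m_P-m_P\|\le\|\Pi\hat m_P-\Pi m_P\|+D_n\le\epsilon+D_n.\tag{B1}$$
It remains to bound the distance from $\check m_P$ to $v=\Pi\hat m_P$.

**Part (a).** We use the usual norm recursion for herding, centered at the projection $v$ onto $\mathcal M_N$. Let $y_p=\phi(\bar X_p)-v$ and $U_p=\sum_{j\le p}y_j$. By (3), $\phi(\bar X_p)$ maximizes over $\mathcal M_N$ the inner product with
$$p\hat m_P-\sum_{j<p}\phi(\bar X_j)=p(\hat m_P-v)+v-U_{p-1}.$$
Since $v\in\mathcal M_N$, this vector has nonnegative inner product with $y_p$. By (2), $\langle\hat m_P-v,y_p\rangle\le0$. Hence $\langle U_{p-1},y_p\rangle\le\langle v,y_p\rangle$, and
$$\|U_p\|^2-\|U_{p-1}\|^2\le2\langle v,y_p\rangle+\|y_p\|^2=\|\phi(\bar X_p)\|^2-\|v\|^2\le1.$$
Therefore $\|\check m_P-v\|=\|U_\ell\|/\ell\le\ell^{-1/2}$.

**Part (b).** Now $v$ is the projection onto $\mathcal M_n$ with $n=\min\{N,\ell\}$. Condition on the candidates and on $\hat m_P$. Let $\omega_j$ and $W$ refer to the set $\{\phi(Z_i)\}_{i\le n}$.

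Consider a move with $|I|=p\ge2$, and let $j=\lfloor p/2\rfloor-1$. Choose a subspace $V$ attaining $\omega_j$. Consider the vectors $b$ supported on $I$ such that $\sum_ib_i=0$ and $\sum_ib_i\phi(Z_i)\perp V$. They form a space of dimension at least $p-1-j\ge p/2$. On this space, the quadratic form $b^\top Gb$ has trace at most $\sum_{i\in I}\operatorname{dist}(\phi(Z_i),V)^2\le p\omega_j^2$. So the direction chosen by the algorithm satisfies
$$b^\top Gb\le\beta_p:=2\,\omega_{\lfloor p/2\rfloor-1}^2.$$
The sequence $\beta_p$ is nonincreasing and eventually zero.

The vector $z$ is a martingale, so its increments are orthogonal. Let $T_p$ be the expected sum of squared step lengths over the moves with $|I|\le p$. At the first time that $|I|\le p$, the final value of each $z_i$ is conditionally Bernoulli with mean its current value. The remaining variance is thus $\sum_iz_i(1-z_i)\le p/4$, and so $T_p\le p/4$.

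The vector $\ell(\check m_P-v)$ is the sum of the increments of the martingale $\sum_iz_i\phi(Z_i)$. Summation by parts gives
$$\ell^2\,\mathbf E\|\check m_P-v\|^2\le\sum_{p\ge2}(\beta_p-\beta_{p+1})T_p\le\frac14\Big(\beta_2+\sum_{p\ge2}\beta_p\Big)\le\frac32W.$$

Remove the conditioning and set $R=D_n+\|\check m_P-v\|$. By (B1), the error is at most $\epsilon+R$. Since $\ell\ge n$,
$$\mathbf ER^2\le2\,\mathbf ED_n^2+3\,\mathbf EW/n^2.$$
Lemma 1, applied with the eigenvectors for which $\lambda_j(Q)\ge1/n$, gives $\mathbf EW\le n^2\Psi_Q(n)=o(n)$. Also $W\le n^2\Omega(n)$, because $\phi$ is an orthogonal projection of $\psi$. Finally, if $r\le L$, then $\lambda_j(P)\le L\lambda_j(Q)$, so $\Psi_P(n/L)\le L^2\Psi_Q(n)$. Corollary 1 now yields all the claims. ∎

**Proof of Corollary 2.** We may generate the candidates as follows. Take an i.i.d. sequence $Z'_1,Z'_2,\dots$ from $P$, and independent coins with success probability $1/L$. On a success, let $Z_i$ be the next unused $Z'_j$. Otherwise draw $Z_i$ from its conditional law minus $P/L$, normalized.

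Let $n=\lceil t/2\rceil$, so that $t/2\le n\le t\le\ell$. By the Chernoff bound, there are fewer than $n$ successes with probability at most $e^{-t/8}$. Outside that event the candidates contain $Z'_1,\dots,Z'_n$. Apply Theorem 2(b) to these $n$ points with $Q=P$ and $\hat m_P=m_P$. We get
$$\mathbf ED_{N,\ell}^2\le C\Psi_P(n)+4e^{-t/8}\le C\Psi_P(t).$$
The output nearest to $\hat m_P$ is within $\epsilon+D_{N,\ell}$ of it, which proves the last assertion. ∎

## Appendix C. Proof of Theorem 3

**Part (a).** We define kernels through feature vectors in a Hilbert space with orthonormal basis $e_*,e_1,e_2,\dots$. In both constructions below there is an extra point $*$ with $\phi(*)=e_*$ and $P(*)=0$. We take $Q=P/L+(1-1/L)\delta_*$, so that $r\le L$.

Let
$$J=\lceil t\rceil\le2t,\qquad A=\sum_{j\le J}\min\{1,t\lambda_j\},\qquad T=\sum_{j>J}\lambda_j.$$
The sum in the theorem is at most $A+tT$. Since $\lambda_J\le1/J\le1/t$, we have $A\ge t^2\lambda_J$.

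*Case $tT\le4A$.* For $1\le j\le J$, let $P(j)=1/(2t)$ and $\phi(j)=\min\{1,t\lambda_j\}^{1/2}e_j$. Put the remaining mass on a point with feature vector $0$. Then $\lambda_j(P)\le\lambda_j$. A rule that gives weight $a_j$ to the point $j$ has squared error at least
$$\sum_{j\le J}\min\{1,t\lambda_j\}\Big(a_j-\frac1{2t}\Big)^2.$$
If $t=N/L$, each $j$ is absent from the candidates with probability at least $1/2$, and then $a_j=0$. If $t=\ell$, each $a_j$ is a multiple of $1/\ell$, so $|a_j-1/(2t)|\ge1/(2t)$. In both cases the expected squared error is at least $A/(8t^2)\ge(A+tT)/(40t^2)$.

*Case $tT>4A$.* For $j>J$, let $P(j)=\lambda_j/T$ and $\phi(j)=\sqrt T\,e_j$. The eigenvalues are $\lambda_{J+1},\lambda_{J+2},\dots$, so again $\lambda_j(P)\le\lambda_j$. Since $T>4t\lambda_J$, every atom of $P$ has mass at most $1/(4t)$.

Let $b$ be the weight that a rule gives to $*$, and let $S$ be the set of other points it uses. If $t=\ell$, then $|S|\le t$. If $t=N/L$, Markov's inequality shows that, with probability at least $1/2$, at most $2t$ candidates differ from $*$. So assume $|S|\le2t$, which implies $P(S)\le1/2$.

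If $b\ge1/4$, the squared error is at least $1/16\ge T/(32t)$. Otherwise, by Cauchy–Schwarz, it is at least
$$T\sum_{j\in S}(a_j-P(j))^2\ge\frac{T\,(1-b-P(S))^2}{|S|}\ge\frac T{32t}.$$
The expected squared error is therefore at least $T/(64t)\ge(A+tT)/(80t^2)$.

When $t=N/L$, both cases used only that the weights form a probability vector on the candidates. So the bound also holds for $D_N$.

**Part (b).** Write $\omega=\omega_j(\psi(\mathcal X))$ and assume $\omega>0$. Choose $x_0,\dots,x_j$ such that the parallelepiped spanned by $\psi(x_0),\dots,\psi(x_j)$ has at least half the supremal volume. Replacing one point at a time shows that each $\psi(x_i)$ has distance at least $\omega/2$ from the span of the others.

Let $Q$ give mass $1/(2N)$ to each of $x_1,\dots,x_j$ and the rest to $x_0$. For $\sigma\in\{0,1\}^j$, let $P_\sigma$ give mass $\sigma_i/(2N)$ to $x_i$ and the rest to $x_0$. Then $dP_\sigma/dQ\le2$.

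Let $B$ project onto the orthogonal complement of $\psi(x_0),\psi(Z_1),\dots,\psi(Z_N)$. A difference of probability measures has the same norm under $\psi$ as under $\phi$. So for the target $P_\sigma$,
$$D_N\ge\frac1{2N}\Big\|\sum_i\sigma_iB\psi(x_i)\Big\|.$$
Averaged over uniform $\sigma$, the square of the right side is at least $\sum_i\|B\psi(x_i)\|^2/(16N^2)$. Each $x_i$ is absent from the candidates with probability at least $1/2$, and then $\|B\psi(x_i)\|\ge\omega/2$. Hence some $\sigma$ satisfies $\mathbf ED_N^2\ge j\omega^2/(128N^2)$. ∎

## Appendix D. Proof of Proposition 1

Let $\nu=\sum_iw_i\delta_{X_i}-P$. By independence, the left side of (5) equals $\sum_iw_i^2V(X_i)+\|m_{\nu M}\|^2$. So (5) says exactly that $\|m_{\nu M}\|\le K\|m_\nu\|$. Since $\langle f,m_{\nu M}\rangle=\int Mf\,d\nu$, this holds when $M$ has norm at most $K$ on $\mathcal H$.

Conversely, taking $P$ to be a point mass lets $\nu$ range over all finitely supported signed measures. Then $m_\nu\mapsto\int Mf\,d\nu$ is a well-defined linear functional of norm at most $K\|f\|$. Taking $\nu=\delta_x$ shows that its Riesz representative is $Mf$.

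Finally, if $\theta\in\mathcal H\otimes\mathcal H$, then, as KNGF showed, $\|m_{\nu M}\|^2=\langle\theta,m_\nu\otimes m_\nu\rangle\le\|\theta\|\,\|m_\nu\|^2$. ∎

## References

Arcangéli, R., López de Silanes, M. C., and Torrens, J. J. (2007). An extension of a bound for functions in Sobolev spaces, with applications to $(m,s)$-spline interpolation and smoothing. *Numerische Mathematik*, 107.

Bach, F. (2017). On the equivalence between kernel quadrature rules and random feature expansions. *JMLR*, 18.

Bach, F., Lacoste-Julien, S., and Obozinski, G. (2012). On the equivalence between herding and conditional gradient algorithms. *ICML*.

Beck, J., and Fiala, T. (1981). "Integer-making" theorems. *Discrete Applied Mathematics*, 3.

Chatalic, A., Schreuder, N., Rosasco, L., and Rudi, A. (2022). Nyström kernel mean embeddings. *ICML*.

Chen, Y., Welling, M., and Smola, A. (2010). Super-samples from kernel herding. *UAI*.

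Dani, V., Hayes, T., and Kakade, S. (2008). Stochastic linear optimization under bandit feedback. *COLT*.

Deville, J.-C., and Tillé, Y. (2004). Efficient balanced sampling: the cube method. *Biometrika*, 91.

DeVore, R., Petrova, G., and Wojtaszczyk, P. (2013). Greedy algorithms for reduced bases in Banach spaces. *Constructive Approximation*, 37.

Dwivedi, R., and Mackey, L. (2024). Kernel thinning. *JMLR*, 25.

Gärtner, B., and Welzl, E. (2001). A simple sampling lemma: analysis and applications in geometric optimization. *Discrete & Computational Geometry*, 25.

Gilbert, E. G. (1966). An iterative procedure for computing the minimum of a quadratic form on a convex set. *SIAM Journal on Control*, 4.

Harshaw, C., Sävje, F., Spielman, D., and Zhang, P. (2024). Balancing covariates in randomized experiments with the Gram–Schmidt walk design. *JASA*, 119.

Hayakawa, S. (2026). Convex-geometric error bounds for positive-weight kernel quadrature. arXiv:2605.05705.

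Hayakawa, S., Oberhauser, H., and Lyons, T. (2022). Positively weighted kernel quadrature via subsampling. *NeurIPS*.

Kanagawa, M., Nishiyama, Y., Gretton, A., and Fukumizu, K. (2016). Filtering with state-observation examples via kernel Monte Carlo filter. *Neural Computation*, 28. arXiv:1312.4664.

Larsen, K. G. (2019). Constructive discrepancy minimization with hereditary L2 guarantees. *STACS*.

Li, L., Dwivedi, R., and Mackey, L. (2024). Debiased distribution compression. *ICML*.

Liu, Q., and Lee, J. D. (2017). Black-box importance sampling. *AISTATS*.

Novak, E. (1988). *Deterministic and Stochastic Error Bounds in Numerical Analysis*. Springer.

Pronzato, L. (2023). Performance analysis of greedy algorithms for minimising a maximum mean discrepancy. *Statistics and Computing*, 33.

Russo, D., and Van Roy, B. (2013). Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*.

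Teymur, O., Gorham, J., Riabiz, M., and Oates, C. J. (2021). Optimal quantisation of probability measures using maximum mean discrepancy. *AISTATS*.

Vapnik, V., and Chapelle, O. (2000). Bounds on error expectation for support vector machines. *Neural Computation*, 12.
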